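\documentclass{amsart}
\usepackage[english]{babel}
\usepackage{amssymb, amsmath, mathtools, enumerate}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cL{\mathcal{L}}
\def\one{\mathbf{1}}
\def\diff{\mathop{}\mathopen{}\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title[Resource pooling and trunk reservation]{Resource pooling and trunk reservation \\ in symmetric networks of data centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study a network of arbitrarily many identical data centers, each with $C$ servers, Poisson arrivals and exponential service times. A refused request is forwarded with probability $p<1$ to a random neighbor, and a trunk reservation threshold protects local requests. The forwarding matrix is symmetric and transitive. We show that performance is governed by two characteristics of the killed forwarding walk: the mean number $R$ of distinct sites that it visits, and the mean number $g$ of its visits to its starting point. At or above critical load and with no hop limit, the blocking probability is of order $B_\infty+1/\sqrt{RC}$, where $B_\infty$ is explicit and the constants are absolute. For a fixed, critically loaded network with $C\to\infty$ we prove two further results. With a threshold $o(\sqrt C)$, the order $1/\sqrt{RC}$ is attained even if each request is forwarded at most once. With no hop limit, a suitable threshold preserves this order and divides the fraction of requests not served locally by a factor of order $g$, which is optimal up to a constant. On large tori of dimension at least two, near critical load, with small thresholds, no hop limit and $p\to1$, we obtain exact asymptotics for the blocking probability and for the number of hops. The proofs rest on an exact equation for the stationary covariances.
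\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In fog computing \cite{Bonomi}, the servers of one large facility are replaced by many small data centers (DCs) close to the users. Latency improves, but an economy of scale is lost. A critically loaded Erlang system with $C$ servers blocks a fraction of order $1/\sqrt{C}$ of its requests, so that $K$ isolated DCs block about $\sqrt K$ times more than their union would. The usual remedy is to let a saturated DC forward requests to its neighbors, and to let the neighbors keep a few servers for their own users. The latter rule is \emph{trunk reservation}. We ask how much of the economy of scale such local cooperation recovers, and what is gained by the reservation.

These questions have been investigated for two DCs. Fricker, Guillemin, Robert and Thompson \cite{FGRT} treat forwarding with a given probability, and Guillemin and Thompson \cite{GT}, whose paper is our starting point, treat trunk reservation. Both works reduce a large saturated system to a random walk in the quarter plane, which is solved by the boundary value method of Fayolle and Iasnogorodski \cite{FI}. As observed in \cite[Section~2.4]{FGRT}, this method stops when three neighboring DCs are congested. For larger fog systems, forwarding along a random walk has been proposed in \cite{Beraldi}. The rigorous results known to us on repeated forwarding among many DCs concern the mean field limit of the complete graph; see Martirosyan and Robert \cite{MR} and Cuesta \emph{et al.} \cite{Cuesta}. On other graphs the standard tool is the Erlang fixed point approximation \cite{Kelly}, which treats the DCs as independent.

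We consider here any number of identical DCs, with a symmetric and transitive forwarding matrix. Rings, tori, hypercubes and complete graphs are examples. After each refusal, a request is forwarded with probability $p$, and a forwarded request is accepted only by a DC with more than $a$ idle servers. Consider the forwarding walk killed with probability $1-p$ at each step. Let $R$ be the mean number of distinct DCs that it visits and $g$ the mean number of its visits to its starting point. Our main result (Theorem~\ref{thmuniform}) is that, at or above critical load and with no limit on the number of hops, the blocking probability $B$ satisfies
\[
\max\left(B_\infty,\frac{c}{\sqrt{RC}}\right)\le B\le B_\infty+\frac{3}{\sqrt{RC}}.
\]
Here $c>0$ is an absolute constant, and $B_\infty$ is an explicit term which does not depend on the topology and vanishes at critical load when $a=0$. Up to absolute constants, local cooperation therefore pools $R$ data centers.

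We then fix the network and let $C\to\infty$ at critical load. If $a=o(\sqrt C)$, the same pooling takes place even when a request is forwarded only once. If it is always forwarded once, as in \cite{GT}, a connected network is asymptotically as good as a single facility with $KC$ servers (Theorem~\ref{thmonehop}). With no hop limit, the threshold $a=\lfloor\sqrt{C/R}\rfloor$ preserves the order of $B$ and divides the fraction of requests not served locally by a factor of order $g$. No state dependent policy with the same blocking probability does better by more than an absolute factor (Theorem~\ref{thmgain}). On large lattices, this gain remains bounded as $p\to1$ exactly when the walk is transient.

Finally, we obtain exact constants near critical load, for small thresholds and no hop limit, when $p\to1$ (Theorems~\ref{thmsharp} and~\ref{thmhops}). For instance, in the limit of an infinite lattice $\Z^d$ without losses, with a spare capacity $s$ per DC such that $a\ll s\ll\sqrt C$, the mean number of hops is of order $C/s^3$ for $d=1$. It is equivalent to $\log(C/s^2)/(\pi s)$ for $d=2$ and to $\kappa_d/s$ for $d\ge3$, where $\kappa_d$ is the Green function at the origin. For $a=0$ the Erlang fixed point approximation predicts at most $1/s$. It is thus wrong at leading order in every dimension, and by an unbounded factor on the line and in the plane. The one-way analogue of this problem is linear probing with deletions, for which Braverman and Kuszmaul \cite{BK} found a correction $\log^{3/2}$ to the amortized cost by other methods.

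We do not compute the stationary distribution. We use instead an exact equation for its second moments. Such equations are a classical source of bounds for queueing networks \cite{BPT,KK}. Here, weighting the equation by the Green function of the forwarding walk leaves a single boundary term and a sum of covariances. This sum is nonnegative by Harris' inequality \cite{Harris}, which gives upper bounds on $B$. The lower bounds require the sum to be small. To prove this, we transfer a concentration inequality from the whole network to arbitrary local averages by a random packing argument.

Section~\ref{model} describes the model and its monotonicity properties. The covariance equation is derived and analyzed in Section~\ref{analysis}, and applied to blocking probabilities in Section~\ref{blocking}. Section~\ref{large} deals with large DCs and the gain due to trunk reservation, and Section~\ref{lattices} with rings and lattices.

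\section{Model description}\label{model}

\subsection{Notation}

Let $V$ be a set of $K\ge2$ DCs and fix $o\in V$. The topology is given by a stochastic matrix $P$ on $V$ with zero diagonal. We assume throughout that $P$ is \emph{symmetric} and \emph{transitive}. The latter means that the group $\mathrm{Aut}(P)$ of permutations of $V$ preserving $P$ acts transitively.

Each DC has $C\ge1$ servers and is the home of an independent Poisson flow of requests with rate $\lambda>0$. An accepted request holds one server for an exponential time with mean $1$. We set $s=C-\lambda$; the load is \emph{critical} when $s=0$.

The policy has three parameters: a threshold $a\in\{0,\dots,C\}$, a forwarding probability $p\in[0,1)$, and a hop limit $M\in\{1,2,\dots,\infty\}$. To each request we attach a walk $(X_i)$ with transition matrix $P$, started from its home, and an independent variable $\zeta$ with $\P(\zeta\ge i)=p^i$. The request instantaneously tries $X_0,X_1,\dots,X_{\zeta\wedge M}$. It is accepted at the first index $i$ such that $X_i$ has more than $a_i$ idle servers, where $a_0=0$ and $a_i=a$ for $i\ge1$. If there is no such index, it is lost. The value $p=1$ makes sense when $M<\infty$, and is used only for Theorem~\ref{thmonehop}(ii).

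For identical DCs, the scheme of \cite{FGRT} corresponds to $M=1$ and $a=0$. The policy of \cite{GT}, applied at both DCs, corresponds to $K=2$, $M=1$ and $p=1$. When $K=2$, the value of $M$ has no effect on the occupancies.

Define
\[
A=I-pP,\quad G=A^{-1}=\sum_{i\ge0}p^iP^i,\quad T=\frac1{1-p},\quad g=G(o,o),\quad R=\frac Tg .
\]
The walk $(X_0,\dots,X_\zeta)$ started from $o$ visits $y$ with probability $\theta(y)=G(o,y)/g$. Hence $R=\sum_y\theta(y)$ is the mean size of its range. These quantities do not depend on $M$.

The numbers of idle servers form an irreducible Markov chain on $\{0,\dots,C\}^V$. In state $n=(n_x)$, let $\alpha_x(n)$ be the rate of acceptances at $x$, and let $\rho_x(n)$ be the mean number of refusals at $x$ per unit of time. Let $\eta_x(n)$ be the part of $\rho_x(n)$ due to requests that have made $M$ hops. With $e_x$ denoting the unit vectors, the generator is
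\[
\cL f(n)=\sum_x\alpha_x(n)[f(n-e_x)-f(n)]+\sum_x(C-n_x)[f(n+e_x)-f(n)].
\]
Counting the attempts at each DC gives $\alpha+\rho=\lambda\one+pP(\rho-\eta)$, that is,
\begin{equation}\label{flow}
\alpha=\lambda\one-Aj,\qquad\text{where } j=\rho+pGP\eta .
\end{equation}
If $M=\infty$, then $\eta=0$ and $j=\rho$.

The following facts are immediate from the acceptance rule. The functions $\rho_x$, $\eta_x$ and $j_x$ are nonincreasing in $n$, and $\rho_x(n)=0$ if $n_x>a$. We have $\sum_x\alpha_x\le K\lambda$. If $n_x\ge1$, then $\alpha_x(n)\ge\lambda$, with equality if $n_x\le a$. The functions $\alpha_x/\lambda$ and $j_x/\lambda$ do not depend on $\lambda$.

From now on $n$ has the stationary distribution. Let $B$ be the probability that a request is lost, and $F=\P(n_o=0)$ the probability that it is not served at home. Set
\[
N=\sum_xn_x,\quad h=\E n_o,\quad h^+=\E(n_o-a)^+,\quad \gamma=C-h,\quad \ell=\lambda B,\quad H=TB .
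\]
Rate conservation reads $\gamma=\E\alpha_o=\lambda-\ell$. Together with \eqref{flow}, it gives
\begin{equation}\label{conservation}
\ell=h-s,\qquad \E j_o=T\ell=\lambda H .
\end{equation}
When $M=\infty$, a request is therefore refused $H$ times and makes $pH$ hops on average. Balancing the flows between the levels $i$ and $i+1$ of $n_o$, we get
\begin{equation}\label{cut}
\lambda\,\P(n_o=i+1)\le(C-i)\,\P(n_o=i),\qquad\text{with equality if } i<a .
\end{equation}
Since $\gamma\ge\lambda\P(n_o\ge1)\ge\lambda h/C$, we also have
\begin{equation}\label{carried}
\gamma\ge C/3\qquad\text{if }\lambda\ge C/2 .
\end{equation}
We write $u\asymp v$ if $u/v$ lies between two positive absolute constants, and $u\sim v$ if $u/v\to1$.

\subsection{Monotonicity properties}

Let $(Q_t)$ be the semigroup of the chain.

\begin{lemma}\label{coupling}
The operator $Q_t$ maps nondecreasing functions to nondecreasing functions, and $0\le Q_tN(n+e_x)-Q_tN(n)\le e^{-t}$. Moreover, $h$ is nonincreasing in $p$, up to $p=1$ if $M<\infty$.
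\end{lemma}

\begin{proof}
Run two copies from states $n\le n'$ with the same requests and the same walks. If the first copy accepts a request, so does the second, at the same index or an earlier one. If the second copy accepts it at an index $i$ where the first refuses it, then $n_{X_i}\le a_i<n'_{X_i}$. An arrival therefore preserves the order and does not increase $N'-N$.

At $x$, let departures occur in both copies at rate $C-n'_x$, and in the first copy alone at rate $n'_x-n_x$. This preserves the order and decreases $N'-N$ by one at rate $N'-N$. The first two assertions follow. The order is still preserved if the first copy is given larger values of $\zeta$, which proves the last one.
\end{proof}

In the next lemma, (i) is Harris' inequality \cite{Harris}, and (ii) is the usual way of deducing concentration from contraction (see \cite{Joulin}). We include the short proofs.

\begin{lemma}\label{tools}
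\begin{enumerate}[(i)]
\item If $f$ and $f'$ are nondecreasing, then $\Cov(f,f')\ge0$.
\item For $0\le\xi\le1$, we have $\log\E e^{\xi(N-\E N)}\le K(\lambda+C)\xi^2/2$.
\item We have $-\Cov(N,j_o)\le2\lambda^2\,\partial_\lambda H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Denote the transition rates by $q(n,n')$ and set
\[
\Gamma(f,f')(n)=\sum_{n'}q(n,n')[f(n')-f(n)][f'(n')-f'(n)].
\]
Differentiating $\E[Q_tf\,Q_tf']$ with respect to $t$ and using stationarity gives
\begin{equation}\label{covformula}
\Cov(f,f')=\int_0^\infty\E\,\Gamma(Q_tf,Q_tf')\diff t .
\end{equation}
All transitions are between comparable states, so (i) follows from Lemma~\ref{coupling}.

For (ii), let $u_t=\xi(Q_tN-\E N)$ and $\psi(t)=\E e^{u_t}$. Write $\delta=u_t(n')-u_t(n)$, so that $|\delta|\le\xi e^{-t}\le1$ for every transition. Since $\E\cL e^{u_t}=0$ and $e^\delta-1-\delta\le\delta^2$,
\[
-\psi'(t)=\E\Big[e^{u_t(n)}\sum_{n'}q(n,n')(e^\delta-1-\delta)\Big]\le K(\lambda+C)\xi^2e^{-2t}\psi(t).
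\]
We conclude by integrating, as $\psi(\infty)=1$.

For (iii), let $f=j_o/\lambda$, so that $\E f=H$. Write $\cL=\lambda\cL_{\mathrm{arr}}+\cL_{\mathrm{dep}}$, separating arrivals from departures. The function $Q_tf$ is nonincreasing, so all terms of $\cL_{\mathrm{arr}}Q_tf$ are nonnegative and all terms of $\cL_{\mathrm{dep}}Q_tf$ are nonpositive. By Lemma~\ref{coupling} and the relation $\E\cL Q_tf=0$,
\[
-\E\,\Gamma(Q_tN,Q_tf)\le\E[\lambda\cL_{\mathrm{arr}}Q_tf-\cL_{\mathrm{dep}}Q_tf]=2\lambda\,\E\cL_{\mathrm{arr}}Q_tf .
\]
Hence $-\Cov(N,f)\le2\lambda\E\cL_{\mathrm{arr}}u$ by \eqref{covformula}, where $u=\int_0^\infty(Q_tf-H)\diff t$ solves $\cL u=H-f$. Stationarity at another arrival rate $\lambda'$, applied to $u$, gives $H(\lambda')-H(\lambda)=(\lambda'-\lambda)\E_{\lambda'}\cL_{\mathrm{arr}}u$. Thus $\partial_\lambda H=\E\cL_{\mathrm{arr}}u$, and (iii) follows.
\end{proof}

\section{Analysis of the stationary regime}\label{analysis}

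\subsection{Covariance equation}

Define the matrices
\[
S(x,y)=\Cov(n_x,n_y),\qquad D(x,y)=-\Cov(n_x,j_y).
\]
Their entries are nonnegative by Lemma~\ref{tools}(i). Set $\tau(W)=K^{-1}\tr W$; this equals $W(o,o)$ whenever $W$ is invariant under $\mathrm{Aut}(P)$. The order of symmetric matrices as quadratic forms is denoted by $\preceq$.

\begin{proposition}\label{propcov}
We have $0\preceq S\preceq\gamma I$. For every symmetric matrix $W$ commuting with $P$,
\begin{equation}\label{trace}
\tau(WAD)=\tau\big(W(\gamma I-S)\big).
\end{equation}
In particular,
\begin{equation}\label{identity}
D(o,o)=g\Big(\gamma-\sum_y\theta(y)\Cov(n_o,n_y)\Big).
\end{equation}
Moreover,
\begin{equation}\label{sandwich}
h^+\,\E\rho_o\le D(o,o)\le\min(\gamma g,\;T\ell h).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{flow}, $\cL n_y=s-n_y+(Aj)_y$. This function has mean zero, so $\E[n_x\cL n_y]=-S(x,y)-(DA)(x,y)$. Each transition changes a single coordinate, and therefore
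\[
\cL(n_xn_y)=n_x\cL n_y+n_y\cL n_x+\ind{x=y}(C-n_x+\alpha_x).
\]
Taking expectations, we obtain
\begin{equation}\label{lyap}
DA+AD^{\mathsf T}=2(\gamma I-S).
\end{equation}
The entries of the left hand side add up to $2(1-p)\sum_{x,y}D(x,y)\ge0$. By transitivity, every row of $S$ thus has sum at most $\gamma$. Since $S$ is a covariance matrix with nonnegative entries, $0\preceq S\preceq\gamma I$.

Multiply \eqref{lyap} by $W$ and take traces. The two terms on the left give the same value, because $WA=AW$ is symmetric. This proves \eqref{trace}, and $W=G$ gives \eqref{identity}.

Equation \eqref{identity} implies $D(o,o)\le\gamma g$, and $D(o,o)=T\ell h-\E[n_oj_o]\le T\ell h$. Finally, $n_o-(n_o-a)^+$ is nondecreasing and $j_o-\rho_o$ is nonincreasing. Lemma~\ref{tools}(i) gives $D(o,o)\ge-\Cov((n_o-a)^+,\rho_o)$. The last quantity is $h^+\E\rho_o$, since $(n_o-a)^+\rho_o=0$.
\end{proof}

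When $M=\infty$ we have $\E\rho_o=T\ell$, and \eqref{sandwich} yields
\begin{equation}\label{basic}
\ell(h-a)\le\ell h^+\le\frac{\gamma}{R}\le\frac CR .
\end{equation}
If in addition $a=0$, then $n_oj_o=0$ and \eqref{identity} becomes
\begin{equation}\label{erlangnet}
R\,\ell h+\sum_y\theta(y)\Cov(n_o,n_y)=C-h .
\end{equation}
For $p=0$, this is the classical formula $\ell h+\Var n_o=C-h$ for an Erlang system.

Equation \eqref{erlangnet} has a direct consequence in the saturated regime considered in \cite{FGRT,GT}. Keep $M=\infty$ and $a=0$, fix $P$ and $p$, and let $C\to\infty$ with $\lambda/C\to\varrho>1$. By \eqref{cut}, $h$ and the covariances stay bounded. Hence $h\to1/((\varrho-1)R)$, for any number of DCs. Near critical load the covariances cannot be discarded so easily, and we now estimate them.

\subsection{Local averages of idle servers}

The inequality $S\preceq\gamma I$ bounds the variance of an average over $1/u$ sites by $Cu$. The next lemma shows that this variance is much smaller when $h^2\ll Cu$.

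\begin{lemma}\label{local}
Assume that $\lambda\le2C$. Let $w$ be a probability vector on $V$ whose entries are at most $u\le1$, and let $Z=\sum_xw_xn_x$. Then
\[
\Var Z\le14\,h^{1/2}(Cu)^{3/4}.
\]
\end{lemma}

\begin{proof}
For $v\in\R_+^V$, set $\Lambda(v)=\log\E\exp\sum_xv_x(n_x-h)$. The function $\Lambda$ is convex, nonnegative and invariant under $\mathrm{Aut}(P)$. By Lemma~\ref{tools}(i) it is superadditive, and hence nondecreasing.

We pack random copies of $w/u$ under the constant vector $\one$. Let $m=\lceil Ku/2\rceil$, and let $v_1,\dots,v_m$ be the images of $w/u$ under independent uniform elements of $\mathrm{Aut}(P)$. Each coordinate of $v_i$ lies in $[0,1]$ and has mean $1/(Ku)$. With products taken coordinatewise, put
\[
\tilde v_i=v_i\prod_{k\ne i}(\one-v_k).
\]
Then $\sum_i\tilde v_i\le\one$. For $0\le\xi\le1$, Lemma~\ref{tools}(ii) gives
\[
\sum_{i=1}^m\Lambda(\xi\tilde v_i)\le\Lambda(\xi\one)\le\tfrac32KC\xi^2 .
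\]
The conditional mean of $\tilde v_i$ given $v_i$ is $(1-1/(Ku))^{m-1}v_i\ge v_i/2$. By Jensen's inequality and invariance, each term on the left has mean at least $\Lambda(\xi w/(2u))$. Therefore $\Lambda(\xi w/(2u))\le3C\xi^2/u$. The choice $\xi=\sqrt{u/(3C)}$ gives
\[
\E e^{(Z-h)/b}\le e,\qquad\text{where } b=\sqrt{12Cu}.
\]

Let $Y=(Z-h)^+$. Since $x^3\le(3/e)^3e^x$ for $x\ge0$, we get $\E Y^3\le4b^3$. Since $Z\ge0$ has mean $h$, we have $\E Y\le h$ and $(h-Z)^+\le h$. By the Cauchy--Schwarz inequality,
\[
\Var Z\le h^2+(\E Y\,\E Y^3)^{1/2}\le h^2+13\,h^{1/2}(Cu)^{3/4}.
\]
This proves the lemma if $h^2\le Cu$. Otherwise, $\Var Z\le\gamma\sum_xw_x^2\le Cu\le h^{1/2}(Cu)^{3/4}$.
\end{proof}

\subsection{Truncation of the Green function}

For $k\in\{0,1,\dots,\infty\}$, let
\[
G_k=\sum_{i<2k}(pP)^i=(I+pP)\sum_{i<k}(pP)^{2i},\qquad g_k=G_k(o,o),
\]
so that $g_\infty=g$.

\begin{proposition}\label{proptrunc}
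If $\lambda\le2C$, then for $1\le k\le\infty$,
\begin{equation}\label{lower}
T\ell h\ge g_k\left[\gamma-48\,C\left(\frac{h^2\,(k\wedge T)}{Cg_k}\right)^{1/4}\right].
\end{equation}
For every $\lambda$ and $1\le k<\infty$,
\begin{equation}\label{upper}
D(o,o)\le g_k\left[\gamma+\frac{2\lambda^2}{k}\,\partial_\lambda H\right].
\end{equation}
\end{proposition}

\begin{proof}
By the Cauchy--Schwarz inequality and transitivity, $P^{2i}(x,y)\le P^{2i}(o,o)$. Since $P$ is stochastic, all entries of $P^i$ are at most $u_i=P^{2\lfloor i/2\rfloor}(o,o)$.

The matrices $G-G_k$, $S$ and $\gamma I-S$ are positive semidefinite, and $G_k\preceq2\sum_{i<k}(pP)^{2i}$. By \eqref{trace} and \eqref{sandwich},
\[
T\ell h\ge\tau\big(G(\gamma I-S)\big)\ge\tau\big(G_k(\gamma I-S)\big)\ge\gamma g_k-2\sum_{i<k}p^{2i}\tau(P^iSP^i).
\]
Now $\tau(P^iSP^i)$ is the variance of $(P^in)_o$, which is at most $14h^{1/2}(Cu_i)^{3/4}$ by Lemma~\ref{local}. We have $\sum_{i<k}p^{2i}u_i\le2g_k$ and $\sum_{i<k}p^{2i}\le k\wedge T$. H\"older's inequality gives
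\[
\sum_{i<k}p^{2i}u_i^{3/4}\le(2g_k)^{3/4}(k\wedge T)^{1/4}.
\]
Since $28\cdot2^{3/4}<48$, this proves \eqref{lower}.

For \eqref{upper}, we use $I=G_kA+(pP)^{2k}$ and \eqref{trace} to write
\[
D(o,o)=\tau\big(G_k(\gamma I-S)\big)+p^{2k}(P^{2k}D)(o,o)\le\gamma g_k+p^{2k}u_{2k}\sum_yD(y,o).
\]
The last sum equals $-\Cov(N,j_o)$ and is bounded by Lemma~\ref{tools}(iii). The increments $g_{i+1}-g_i=\tau((I+pP)(pP)^{2i})$ are nonincreasing in $i$, as the spectrum of $pP$ lies in $[-1,1]$. Hence $p^{2k}u_{2k}\le g_{k+1}-g_k\le g_k/k$.
\end{proof}

\section{Blocking probabilities}\label{blocking}

\subsection{Uniform bounds}

By \eqref{cut}, the conditional mean of $n_o$ given $n_o\le a$ depends neither on $P$ nor on $p$. It is equal to
\[
h_a=\frac{\sum_{i=0}^a i\,\omega_i}{\sum_{i=0}^a\omega_i},\qquad\text{where }\omega_i=\frac{C!}{(C-i)!\,\lambda^i}.
\]
Set
\[
B_\infty=\frac{(\lambda-C+h_a)^+}{\lambda}.
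\]
This is the loss of a fluid system in which each DC has been deprived of $h_a$ servers.

\begin{theorem}\label{thmuniform}
There is an absolute constant $c>0$ such that the following holds for every symmetric transitive network, every $p<1$ and all $C$ and $a$, when $M=\infty$. If $\lambda\ge C$, then
\begin{equation}\label{main}
\max\left(B_\infty,\frac{c}{\sqrt{RC}}\right)\le B\le B_\infty+\frac3{\sqrt{RC}} .
\end{equation}
If $\lambda<C$, then $B_\infty\le B\le B_\infty+\lambda^{-1}\sqrt{(a+1)C/R}$. The lower bounds remain true for every hop limit $M$.
\end{theorem}

\begin{proof}
Let $q=\P(n_o>a)$. Then $h-h_a=h^++(a-h_a)q\ge0$. By \eqref{conservation},
\begin{equation}\label{excess}
0\le\lambda(B-B_\infty)=\min(\ell,\,h-h_a)\le\min(\ell,\,h^++aq).
\end{equation}

Assume that $M=\infty$. Since $q\le h^+$, the square of the right hand side is at most $(a+1)\ell h^+$. In view of \eqref{basic}, this settles the case $\lambda<C$.

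If $\lambda\ge C$, then $h^+\le h\le\ell$, and \eqref{basic} gives $(h^+)^2\le hh^+\le C/R$. By \eqref{cut}, $\P(n_o=i)$ is nonincreasing in $i$. With $r=\P(n_o=a)$, it follows that
\[
h\ge\frac{ra^2}2,\qquad h^+=\sum_{i\ge0}\P(n_o>a+i)\ge\sum_{i\ge0}(q-ir)^+\ge\frac{q^2}{2r}.
\]
Thus $(aq)^2\le4hh^+\le4C/R$, and $h^++aq\le3\sqrt{C/R}$. The upper bound in \eqref{main} follows from \eqref{excess}.

It remains to show that $B\ge c/\sqrt{RC}$ for $\lambda\ge C$ and any $M$. If $\lambda>2C$, then $B\ge1/2$. Otherwise let $y=\ell\sqrt{R/C}$. Inequality \eqref{lower} with $k=\infty$, together with $h\le\ell$ and \eqref{carried}, gives $y^2+48\sqrt y\ge1/3$. Hence $y$ is bounded below by a positive absolute constant, and so is $B\sqrt{RC}\ge y/2$.
\end{proof}

In particular, at critical load we have $h_a\le a/2$. With no hop limit, $B\asymp1/\sqrt{RC}$ for all $a\le\sqrt{C/R}$. This is the order of the blocking probability of a single critically loaded facility with $RC$ servers.

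\subsection{Exact asymptotics}

The bounds match asymptotically when the returns of the killed walk take place early in its life. We consider sequences of systems in which all parameters, including the network, may vary, and we assume that
\begin{equation}\label{slow}
T\to\infty\qquad\text{and}\qquad g_{\lceil\varepsilon T\rceil}/g\to1\quad\text{for every }\varepsilon>0 .
\end{equation}
As shown in Section~\ref{lattices}, this holds for large tori of dimension at least two.

\begin{theorem}\label{thmsharp}
Let $M=\infty$ and assume \eqref{slow}. If $s\sqrt{R/C}\to\beta\in\R$ and $a\sqrt{R/C}\to0$, then
\[
B\sim\frac{\sqrt{\beta^2+4}-\beta}{2\sqrt{RC}} .
\]
The capacity $C$ need not tend to infinity.
\end{theorem}

\begin{proof}
Since $g_k\le2k$, Condition~\eqref{slow} implies $R\to\infty$, and hence $\lambda/C\to1$. Put $y=\ell\sqrt{R/C}$ and $z=h\sqrt{R/C}$. By \eqref{conservation}, $z=y+\beta+o(1)$. By \eqref{basic}, $y(z-o(1))\le1$. Therefore $y$ and $z$ are bounded, $\gamma/C\to1$, and $\limsup yz\le1$.

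Dividing \eqref{lower} by $Cg$, with $k=\lceil\varepsilon T\rceil$, gives
\[
yz\ge1-48(\varepsilon z^2)^{1/4}-o(1).
\]
As $\varepsilon$ is arbitrary, $y(y+\beta)\to1$. Since $y\ge0$, it converges to the positive root of $y(y+\beta)=1$.
\end{proof}

Let us compare this with the Erlang fixed point approximation for $a=0$ and $M=\infty$. There each DC is an Erlang system with arrival rate $\lambda+p\hat J$, where $\hat J$ is its own overflow rate. One sets $\hat H=\hat J/\lambda$ and $\hat B=\hat H/T$. The carried load is $\lambda(1-\hat B)$, so the classical formula recalled after \eqref{erlangnet} gives $\hat J(s+\lambda\hat B)\le\lambda$. Consequently,
\begin{equation}\label{efp}
\hat B\le\frac1{\sqrt{TC}}\quad\text{if }s=0,\qquad\qquad\hat H\le\frac1s\quad\text{if }s>0 .
\end{equation}
At critical load we thus always have $B\ge c\sqrt g\,\hat B$, and under \eqref{slow} we have $B\ge(1-o(1))\sqrt g\,\hat B$.

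\section{Large data centers}\label{large}

In this section the load is critical, $\lambda=C$, so that $\ell=h=CB$.

\subsection{Refusals of forwarded requests}

We first show that in large DCs with a small threshold, almost all refusals take place at home. The proof adapts the argument by which Reiman and Williams \cite{RW} show that the local times of a reflected Brownian motion do not charge the intersections of faces.

\begin{lemma}\label{corner}
Fix $P$, $p<1$ and $M$. If $\lambda=C\to\infty$ and $a=o(\sqrt C)$, then $h=O(\sqrt C)$, and
\[
\E\rho_o=CF+o(\sqrt C)=Th+o(\sqrt C).
\]
\end{lemma}

\begin{proof}
Every lost request is refused at least once, so $h\le\E\rho_o\le\E j_o=Th$. By \eqref{sandwich}, $h(h-a)\le Cg$, whence $h=O(\sqrt C)$. By Lemma~\ref{tools}(i), $\E[\rho_xn_y]\le Th^2=O(C)$.

Let $z=n/\sqrt C$. The law of $z$ and the measures
\[
C^{-1/2}\,\E[(\rho_x-\eta_x)\ind{z\in\cdot}],\qquad C^{-1/2}\,\E[\eta_x\ind{z\in\cdot}]
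\]
have bounded masses and bounded first moments. It suffices to work along a subsequence on which they converge weakly, to $\mu$, $\nu_x$ and $\nu'_x$ respectively. Since $a=o(\sqrt C)$, the measures $\nu_x$ and $\nu_x'$ are carried by $\{z_x=0\}$.

Let $f$ be smooth in a neighborhood of $\R_+^V$, with bounded support. Taylor's formula gives
\[
\cL[f(z)]=\sum_x\frac{C-n_x-\alpha_x}{\sqrt C}\,\partial_xf(z)+\sum_x\frac{C-n_x+\alpha_x}{2C}\,\partial_x^2f(z)+O(C^{-1/2}).
\]
Here $\alpha=C\one-A(\rho-\eta)-\eta$. Taking expectations and passing to the limit, we obtain
\begin{equation}\label{bar}
\int(\Delta f-z\cdot\nabla f)\diff\mu+\sum_x\int(A\nabla f)_x\diff\nu_x+\sum_x\int\partial_xf\diff\nu'_x=0 .
\end{equation}

Fix $U\subset V$ with $m=|U|\ge2$, and write $w=(z_x)_{x\in U}$. Let $\Psi(w)=\log|w|$ if $m=2$, and $\Psi(w)=|w|^{2-m}/(2-m)$ otherwise, so that $\nabla\Psi(w)=w/|w|^m$. For $0<\varepsilon<1$, define
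\[
\phi_\varepsilon(w)=\int_\varepsilon^1t^{m-2}\,\Psi(w+t\one)\diff t .
\]
This function is harmonic near $\R_+^U$. On $\R_+^U$ we have $|w+t\one|^2\ge|w|^2+t^2$. Hence $\phi_\varepsilon$ is locally bounded there, uniformly in $\varepsilon$. Its gradient has nonnegative coordinates and norm at most $1/|w|$. If $x\in U$ and $w_x=0$, then
\[
\partial_x\phi_\varepsilon\ge(A\nabla\phi_\varepsilon)_x\ge\int_\varepsilon^1t^{m-2}\,\frac{(1-p)t-|w|}{|w+t\one|^m}\diff t\ge-\int_\varepsilon^1\frac{|w|\diff t}{|w|^2+t^2}\ge-\frac\pi2 .
\]
At $w=0$, the first integral equals $(1-p)m^{-m/2}\log(1/\varepsilon)$.

We apply \eqref{bar} to $f=\phi_\varepsilon\chi_1\chi_2$, with smooth, nonnegative, compactly supported cutoffs. The function $\chi_1$ depends on $w$ and equals $1$ near $0$. The function $\chi_2$ depends on the other coordinates and is supported in $(0,\infty)^{V\setminus U}$; we take $\chi_2=1$ if $U=V$. The boundary terms with $x\notin U$ vanish. The integral with respect to $\mu$, and the boundary terms in which a cutoff is differentiated, are bounded uniformly in $\varepsilon$. The remaining terms give
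\[
\log(1/\varepsilon)\sum_{x\in U}\int_{\{w=0\}}\chi_2\diff(\nu_x+\nu'_x)=O(1).
\]
Let $\varepsilon\to0$. For $x\in U$, the measure $\nu_x+\nu_x'$ does not charge the set of points whose zero coordinates are exactly those of $U$. As $U$ is arbitrary, $(\nu_y+\nu_y')(z_o=0)=0$ for every $y\ne o$.

Finally, forwarded requests are refused at $o$ at rate $\rho_o-C\ind{n_o=0}$, and
\[
\eta_o\le\rho_o-C\ind{n_o=0}\le\ind{n_o\le a}\sum_{y\ne o}P(o,y)\rho_y .
\]
Weak convergence, applied to the closed sets $\{z_o\le\delta\}$ with $\delta\downarrow0$, shows that the right hand side has mean $o(\sqrt C)$. The lemma follows, since $Th=\E j_o=\E\rho_o+pT\,\E\eta_o$.
\end{proof}

\subsection{Pooling with a single hop}

A request accepted by a neighbor makes that neighbor overflow sooner. Congestion can therefore spread along the whole forwarding walk even when no request does.

\begin{theorem}\label{thmonehop}
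Fix $P$, $p$ and the hop limit $M\ge1$, for instance $M=1$. Let $\lambda=C\to\infty$ with $a=o(\sqrt C)$.
\begin{enumerate}[(i)]
\item If $p<1$, then $c\le B\sqrt{RC}\le1+o(1)$, with $c$ as in Theorem~\ref{thmuniform}.
\item If $p=1$, $M<\infty$ and $P$ is irreducible, then $B\sim\sqrt{2/(\pi KC)}$, as for a single critically loaded facility with $KC$ servers.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p<1$. By \eqref{sandwich} and Lemma~\ref{corner}, $D(o,o)\ge(h-a)\E\rho_o=Th^2-o(C)$. Equation \eqref{identity} then gives
\begin{equation}\label{second}
Rh^2\le\sum_y\theta(y)\,\E[n_on_y]=\gamma+\frac{Th^2-D(o,o)}g\le C+o(C).
\end{equation}
Together with Theorem~\ref{thmuniform}, this proves (i).

For (ii), let $N_0$ be the stationary number of idle servers of an Erlang system with $KC$ servers and arrival rate $KC$. Classically, $\E N_0\sim\sqrt{2KC/\pi}$ and $\E N_0^2=KC-\E N_0$. Write $N_p$ for the variable $N$ under the forwarding probability $p\in(0,1]$. Balancing flows gives
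\[
(KC-i)\,\P(N_p=i)\le KC\,\P(N_p=i+1),
\]
and $N_0$ satisfies the same relation with equality. Hence $N_p$ dominates $N_0$ in the likelihood ratio order, and we may couple them so that $N_p\ge N_0$.

For $p<1$, let $\theta_p=\min_y\theta(y)$. By \eqref{second}, $\theta_p\E N_p^2\le KC+o(C)$. Therefore
\[
(\E N_p-\E N_0)^2\le\E N_p^2-\E N_0^2\le KC\,(\theta_p^{-1}-1+o(1)).
\]
By Lemma~\ref{coupling}, $\E N_0\le\E N_1\le\E N_p$. Since $P$ is irreducible, $\theta_p\to1$ as $p\to1$. Thus $\E N_1\sim\E N_0$, and $B=\E N_1/(KC)$ has the stated behavior.
\end{proof}

\subsection{Gain achieved by trunk reservation}

The purpose of the threshold is to keep requests at home, that is, to make $F$ small. We first determine the limit of what can be achieved. A \emph{state dependent policy} is any rule, possibly randomized, which rejects a request or assigns it to an arbitrary DC with an idle server, as a function of its home and of the whole state $n$. For such a policy, $B$ and $F$ are the stationary fractions of all requests that are lost and that are not served at home.

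\begin{proposition}\label{tradeoff}
If $\lambda=C$, every state dependent policy satisfies $F\ge1/(4CB+2)$.
\end{proposition}

\begin{proof}
By rate conservation, the mean number of idle servers per DC is $CB$. Let $b=\lfloor2CB\rfloor+1$, and let $\phi$ satisfy $\phi(i-1)-\phi(i)=(b-i)^+$. Let $f_x(n)$ be the rate at which requests with home $x$ are not served at $x$. The coordinate $n_x$ decreases at rate at least $C-f_x$ and increases at rate at most $C$. Hence
\[
\cL[\phi(n_x)]\ge(C-f_x)(b-n_x)^+-C(b-n_x-1)^+\ge C\ind{n_x<b}-bf_x .
\]
Take expectations and average over $x$. By Markov's inequality, $bF\ge1-CB/b\ge1/2$.
\end{proof}

We return to the policy of Section~\ref{model}, and write $B(a)$ and $F(a)$ to display the threshold.

\begin{theorem}\label{thmgain}
Let $\lambda=C$ and $M=\infty$.
\begin{enumerate}[(i)]
\item If $\sqrt{C/R}-1\le a\le\sqrt C$, then $F(a)\le28/(4CB(a)+2)$. Consequently, every state dependent policy with $B\le B(a)$ has $F\ge F(a)/28$.
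\item Fix $P$ and $p$, and let $a^*=\lfloor\sqrt{C/R}\rfloor$. For all sufficiently large $C$, and with absolute constants,
\[
B(a^*)\asymp B(0)\asymp\frac1{\sqrt{RC}},\qquad F(a^*)\asymp\sqrt{\frac RC},\qquad\frac{F(0)}{F(a^*)}\asymp g .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $i\le a\le\sqrt C$, we have $\omega_i\ge1-i(i-1)/(2C)\ge1/2$. By \eqref{cut},
\begin{equation}\label{Fbound}
F(a)\le\frac2{a+1}\qquad\text{if }a\le\sqrt C .
\end{equation}
In case (i), Theorem~\ref{thmuniform} gives $CB(a)\le a/2+3(a+1)$, so that $4CB(a)+2\le14(a+1)$. With Proposition~\ref{tradeoff}, this proves (i).

In (ii), the estimates of $B$ follow from Theorem~\ref{thmuniform}. The estimate of $F(a^*)$ follows from \eqref{Fbound} and Proposition~\ref{tradeoff} as soon as $C\ge R$. By Lemma~\ref{corner}, $F(0)\sim TB(0)$, and $TB(0)\asymp g\sqrt{R/C}$.
\end{proof}

\section{Application to rings and lattices}\label{lattices}

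We now take $M=\infty$ and let $P$ be the simple random walk on the torus $(\Z/L\Z)^d$. The dimension $d$ is fixed and $T\to\infty$. To keep the size of the torus from playing a role, we assume that $L\ge T^2$.

Let $\bar g_k$ be the mean number of visits to the origin before time $2k$ of the simple random walk on $\Z^d$. As $k\to\infty$ (see \cite{Spitzer}),
\[
\bar g_k\asymp\sqrt k\ \ (d=1),\qquad\bar g_k\sim\frac{\log k}\pi\ \ (d=2),\qquad\bar g_k\to\kappa_d\in(1,\infty)\ \ (d\ge3).
\]
For instance, $\kappa_3\approx1.516$. The return probabilities on the torus and on $\Z^d$ agree before time $L$, and $\sum_{i\ge L}p^i\le Te^{-T}$. Hence
\begin{equation}\label{torus}
g_k\le\bar g_k+Te^{-T}\ \text{ for all }k,\qquad g_k\to\bar g_k\ \text{ for fixed }k .
\end{equation}
For the same reason, $g\sim\sqrt{T/2}$ for $d=1$, $g\sim(\log T)/\pi$ for $d=2$, and $g\to\kappa_d$ for $d\ge3$. Condition~\eqref{slow} holds for $d\ge3$ by \eqref{torus}. It also holds for $d=2$, since the return probability on $\Z^2$ at time $i$ is $O(1/i)$, so that $g-g_{\lceil\varepsilon T\rceil}$ is bounded.

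For $\lambda=C$ and $a=o(\sqrt{C/R})$, Theorems~\ref{thmuniform} and~\ref{thmsharp} therefore give
\[
B\asymp\frac1{T^{1/4}\sqrt C}\ \ (d=1),\qquad B\sim\sqrt{\frac{\log T}{\pi TC}}\ \ (d=2),\qquad B\sim\sqrt{\frac{\kappa_d}{TC}}\ \ (d\ge3).
\]
The gain of Theorem~\ref{thmgain}(ii) is of order $\sqrt T$ on a ring, of order $\log T$ in the plane, and bounded in higher dimensions.

In the plane, an unbounded gain can be obtained at no first order cost in blocking. Take $a=\lfloor\sqrt{C/T}\rfloor$. Then $B(a)\sim B(0)$ by Theorem~\ref{thmsharp}. If $C$ grows fast enough with $T$ and $L$, Lemma~\ref{corner} and \eqref{Fbound} show that $F(a)/F(0)=O((\log T)^{-1/2})$.

We finally consider the case $s>a$. By \eqref{basic}, losses then vanish as $T\to\infty$, and the relevant cost is the number of hops. For fixed $C$, $\lambda$ and $a$, let $H_-$ and $H_+$ be the lower and upper limits of $H$ as $T\to\infty$ with $L\ge T^2$.

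\begin{theorem}\label{thmhops}
Let $C$, $\lambda$ and $a$ vary in such a way that $s>0$, $s^2/C\to0$ and $a/s\to0$. Then
\[
H_\pm\asymp\frac C{s^3}\ \ (d=1),\qquad H_\pm\sim\frac{\log(C/s^2)}{\pi s}\ \ (d=2),\qquad H_\pm\sim\frac{\kappa_d}s\ \ (d\ge3).
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Fix $k$ and let $T\to\infty$ in \eqref{lower}. Since $R\to\infty$, we have $\ell\to0$, $h\to s$ and $\gamma\to\lambda$. Using $T\ell=\lambda H$, we get
\[
sH_-\ge\bar g_k\left[1-\frac{48\,C}\lambda\left(\frac{s^2k}{C\bar g_k}\right)^{1/4}\right].
\]
The hypotheses imply $C/\lambda\to1$. For $d\ge2$, take $k=\lfloor\varepsilon C/s^2\rfloor$, use $\bar g_k\ge1$ inside the bracket, and let $\varepsilon\to0$ at the end. For $d=1$, take $k=\lfloor(\varepsilon C/s^2)^2\rfloor$ with a small absolute constant $\varepsilon$.

\emph{Upper bound.} We use \eqref{upper} as a differential inequality in the load. Keep $C$, $a$, $T$ and $L$ fixed, and let $z_0=s-a$. For $z\in(0,z_0]$, set $\Phi(z)=zH$, where $H$ is computed at the arrival rate $C-a-z$. At this rate $h^+\ge h-a\ge z$. Since $\E\rho_o=\lambda H$ and $\gamma\le\lambda\le C$, inequalities \eqref{sandwich} and \eqref{upper} give $\Phi\le g$ and
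\[
\Phi(z)\le g_k\left[1+\frac{2C}{kz^2}\big(\Phi(z)-z\Phi'(z)\big)\right]\qquad\text{for all }k\ge1 .
\]
The positive function $z^2\Phi(z)$ tends to $0$ at the origin, so it attains its maximum at some $z_1\in(0,z_0]$. Its derivative there is nonnegative, that is, $-z_1\Phi'(z_1)\le2\Phi(z_1)$. Therefore
\[
\Phi(z_1)\le g_k\left[1+\frac{6C}{kz_1^2}\,\Phi(z_1)\right].
\]

Fix $\varepsilon\in(0,1)$. By \eqref{torus}, for large $T$ we have $g_k\le(1+\varepsilon)\bar g_k$ for all $k\ge1$. Let $k(z)$ be the least $k\ge1$ such that $12C\bar g_k\le\varepsilon kz^2$. The choice $k=k(z_1)$ gives $(1-\varepsilon)\Phi(z_1)\le(1+\varepsilon)\bar g_{k(z_1)}$. By the maximality of $z_1$,
\[
z_0H_+\le\frac{1+\varepsilon}{1-\varepsilon}\ \sup_{0<z\le z_0}\ \frac{z^2}{z_0^2}\,\bar g_{k(z)} .
\]

For $d\ge3$, the supremum is at most $\kappa_d$. For $d=1$ and $\varepsilon=1/2$, we have $\bar g_{k(z)}\asymp C/z^2$, so the supremum is of order $C/z_0^2$. For $d=2$, we have $\bar g_{k(z)}\sim\pi^{-1}\log(C/z^2)$ as $C/z^2\to\infty$, and $z^2\log(C/z^2)$ is increasing for $z^2<C/e$. The supremum is then equivalent to $\pi^{-1}\log(C/z_0^2)$. Since $z_0\sim s$ and $\varepsilon$ is arbitrary, the proof is complete.
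\end{proof}

Theorem~\ref{thmhops} includes the case of single servers, with $C=1$, $a=0$ and $\lambda\uparrow1$. Comparison with \eqref{efp} shows that the independence approximation misses a power of $C/s^2$ on a ring and a logarithm in the plane, the two most natural geometries for a fog network.

Three cases are not settled here. The first is that of heterogeneous or directed networks, since Lemma~\ref{local} uses transitivity and Proposition~\ref{propcov} uses symmetry. The second is that of a fixed hop limit when the network grows together with $C$, for which Theorem~\ref{thmuniform} gives only a lower bound. The third is the exact constant in Theorem~\ref{thmsharp} when $a$ is of order $\sqrt{C/R}$.

\end{document}
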